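# Identifying Concepts in Partially Modeled Embeddings: Sharp Thresholds for Varimax Rotation

Claude

*Autonomous unpublished manuscript*

## Abstract

Varimax rotation is used to extract interpretable concepts from embeddings such as those of CLIP. The theorems that justify it assume that every retained coordinate is an independent concept. We remove this assumption. In our model the concepts sit beside a remainder of arbitrary dimension and internal dependence, of which we know only that each direction has variance at most $q$ and kurtosis at most $K$. For every $K\ge10$, we give a necessary and sufficient condition for all population Varimax maximizers to recover the concepts exactly, whichever such independent remainder is present. The concepts may have unequal variances and may depend on one another. The sufficient condition also allows them to depend on the remainder. For independent concepts in whitened data we settle every $K$: the condition is that each concept has kurtosis at least $K$ and greater than $5$. None of these thresholds involves the dimension. With an empty remainder we obtain an exact form of the identification theorem of Zhao, Li, Sala and Rohe.

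## 1 Introduction

A concept decomposition writes an embedding as a combination of interpretable directions. Zhao, Li, Sala and Rohe [17] build one for CLIP by applying the Varimax rotation [9] to a truncated singular value decomposition. Their main theorem states that Varimax finds the true directions when the concept loadings are independent and have kurtosis at least $3$. It extends a theorem of Rohe and Zeng [13] to unequal variances.

Existing guarantees for Varimax are of two kinds. The first describes the global maximizer of the criterion [13, 17]. The second concerns computation, through deflation [1] or the absence of spurious local maxima [3, 8]. Both kinds model *all* of the coordinates being rotated as independent factors. An embedding, however, may hold a few clean concepts next to many entangled features that no rotation makes independent. The existing theorems do not say whether the clean concepts are then recovered.

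They need not be. Varimax maximizes a sum over all axes, and it can profit from giving up the axis of a clean concept in order to describe the entangled features with one more vector. **We determine when this trade can never pay.** The projections of the axes onto the entangled subspace form a Parseval frame, so the task is to show that an optimal frame is an orthonormal basis padded with zeros. We move each frame vector along a curve on which the criterion is a quartic polynomial, and average the resulting inequalities so that the unknown dependence enters through a nonnegative term.

| | Rohe–Zeng [13] | Zhao et al. [17] | This paper |
|---|:-:|:-:|:-:|
| Unequal variances | | ✓ | ✓ |
| Dependent concepts | | | ✓ |
| Unmodeled remainder | | | ✓ |
| Necessary and sufficient condition | | | ✓ |

*Table 1: Scope of the identification theorems.*

The paper proceeds as follows.

- Section 2 introduces the model and the two gaps that govern identification.
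- Section 3 states the identification theorem, its converse, the threshold for whitened data, and a rate for sample Varimax.
- Section 4 discusses limitations. Related work and all proofs are in the appendix.

## 2 A Model with Concepts and a Remainder

### 2.1 Identification through the Varimax Criterion

Let $Z=(S,W)$ be a centered random vector with finite fourth moments. We call $S\in\mathbb R^r$ the *concepts* and $W\in\mathbb R^p$ the *remainder*, and put $k=r+p$. Concept $i$ has variance $s_i>0$ and kurtosis $\kappa_i=\mathbb ES_i^4/s_i^2$.

Let $\mathbf Z\in\mathbb R^{n\times k}$, $n\ge2$, have i.i.d. rows distributed as $Z$. We observe $\mathbf Z\tilde R^\top$ for an unknown $\tilde R$ in the orthogonal group $\mathcal O(k)$. The Varimax criterion is

$$\mathcal V(U,R)=\sum_{l=1}^k\Big[\frac1n\sum_{j=1}^n[UR]_{jl}^4-\Big(\frac1n\sum_{j=1}^n[UR]_{jl}^2\Big)^2\Big].$$

Each summand is a sample variance. Hence

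$$\mathbb E\,\mathcal V(\mathbf Z\tilde R^\top,R)=\frac{n-1}{n}F(\tilde R^\top R),\qquad F(O)=\sum_{l=1}^k\operatorname{Var}\big((o_l\cdot Z)^2\big),$$

where $o_l$ is column $l$ of $O$.

**Definition 1 (Identification).** A matrix $O\in\mathcal O(k)$ *recovers the concepts* if each of its first $r$ rows is a signed coordinate vector. Varimax *identifies the concepts* if every global maximizer of $F$ recovers them.

When $p=0$, this says that the maximizing rotations are exactly the matrices $\tilde RP$ with $P$ a signed permutation, which is the conclusion in [13, 17].

### 2.2 Describing the Remainder

**Definition 2 (Remainder class).** For $K\ge1$ and $q>0$, let $\mathcal W(K,q)$ consist of all centered random vectors $W$, of any finite dimension, such that every unit vector $u$ satisfies

$$\mathbb E(u\cdot W)^2\le q,\qquad \mathbb E(u\cdot W)^4\le K\big(\mathbb E(u\cdot W)^2\big)^2.\tag{1}$$

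Every centered vector with finite fourth moments belongs to one of these classes.

**Example 1 (Features in superposition).** Let $W=\sum_j\xi_jd_j$, with any finite number of arbitrary directions $d_j$ and independent centered $\xi_j$ of kurtosis at most $K$, where $K\ge3$. Fourth cumulants add, so $W\in\mathcal W(K,\|\operatorname{Cov}W\|)$.

### 2.3 Describing the Concepts

**Assumption 1 (Sign balance).** A monomial of degree two or four in the coordinates of $Z$ has mean zero whenever some $S_i$ appears in it to an odd power.

This places no restriction on the law of $W$ alone.

**Example 2 (Sign-balanced concepts).** Assumption 1 holds if $S_1,\dots,S_r,W$ are independent, however skewed the concepts are. It also holds if the law of $Z$ is invariant under changing the sign of any one concept. In that case the magnitudes $|S_i|$ may depend arbitrarily on each other and on $W$.

Put $A_i=\operatorname{Var}(S_i^2)$ and $B_i(v)=6\,\mathbb E[S_i^2(v\cdot W)^2]-2s_i\mathbb E(v\cdot W)^2$. Define the *pair gap* and the *remainder gap* by

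$$g_{ij}=A_i+A_j-6\,\mathbb E[S_i^2S_j^2]+2s_is_j,\qquad h_i=A_i-\max_{|u|=1}B_i(u).$$

Conditions on $h_i$ are void when $p=0$. Under independence the gaps are

$$g_{ij}=(\kappa_i-3)s_i^2+(\kappa_j-3)s_j^2+2(s_i-s_j)^2,\qquad h_i=(\kappa_i-1)s_i^2-4s_i\|\operatorname{Cov}W\|.\tag{2}$$

## 3 Theoretical Results: Identification and Sharp Thresholds

### 3.1 Identification with an Arbitrary Remainder

Write $v_l\in\mathbb R^p$ for the last $p$ coordinates of $o_l$. Let $F^\star$ be the largest value of $F$ among matrices that recover the concepts.

**Theorem 1 (Varimax identification with a remainder).** *Let Assumption 1 hold and let $W\in\mathcal W(K,q)$ with $K\ge10$. Every $O\in\mathcal O(k)$ satisfies*

$$F^\star-F(O)\ \ge\ \sum_{i<j\le r}g_{ij}\sum_lO_{il}^2O_{jl}^2+\sum_{i\le r}\big(h_i-(K-5)q^2\big)\sum_lO_{il}^2|v_l|^2.\tag{3}$$

*If $g_{ij}>0$ for all $i\ne j$ and $h_i\ge(K-5)q^2$ for all $i$, then Varimax identifies the concepts.*

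Neither condition can be relaxed, for any distribution of the concepts.

**Theorem 2 (Exact condition).** *Fix $K\ge10$, $q>0$, and a vector $S$ that by itself satisfies Assumption 1. Varimax identifies the concepts for every $W\in\mathcal W(K,q)$ independent of $S$ if and only if*

$$g_{ij}>0\ \text{ for all }i\neq j,\qquad (\kappa_i-3)s_i^2+2(s_i-q)^2\ge(K-3)q^2\ \text{ for all }i.\tag{4}$$

Thus a concept can stand out from the remainder through its kurtosis, its variance, or a combination of the two. The case with no remainder is elementary, and we record it for comparison with [17].

**Corollary 1 (No remainder).** *If $p=0$ and Assumption 1 holds, Varimax identifies the concepts if and only if $g_{ij}>0$ for all $i\ne j$.*

Take the loadings in [17] to be centered, as they are in the proof given there. Their hypotheses and (2) give $g_{ij}>0$, unless two concepts have equal variances and both have kurtosis exactly $3$. That boundary case has to be excluded from their statement, since $F$ is constant for a standard Gaussian vector. Corollary 1 contains all the other cases. It also admits dependent concepts, and any number of concepts with kurtosis below $3$ if their variances are far enough apart.

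### 3.2 The Threshold for Whitened Embeddings

When all variances are one, the second condition in (4) reads $\kappa_i\ge K$. For small $K$ another obstruction appears, and we can locate it exactly.

**Theorem 3 (Whitened threshold).** *Let $S_1,\dots,S_r$ be independent with unit variance. Consider remainders that are independent of $S$ and have identity covariance.*

*(a) Let $K\ge1$. Varimax identifies the concepts for every such remainder in $\mathcal W(K,1)$ if and only if $\kappa_i\ge K$ and $\kappa_i>5$ for all $i$.*

*(b) Let $K\ge3$. Varimax identifies the concepts for every such remainder whose kurtosis lies in $[3,K]$ in all directions if and only if $\kappa_i\ge K$ and $\kappa_i>3$ for all $i$.*

With $r=1$, part (a) is a guarantee for a single concept. An independent direction whose kurtosis exceeds $5$ and is the largest in a whitened embedding is an axis of every Varimax maximizer, whatever else the embedding contains.

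### 3.3 Recovery from a Sample

The optimal axes inside the remainder need not be unique, and their sample versions need not converge. This does not slow the estimation of the concepts.

**Corollary 2 (Root-$n$ recovery).** *In the setting of Theorem 1, suppose that all $g_{ij}>0$, all $h_i>(K-5)q^2$, and $\mathbb E|Z|^8<\infty$. Let $\hat R$ maximize $\mathcal V$ on the column-centered observations. For a fixed law of $Z$ and each $i\le r$,*

$$\min_{l,\,\pm}\big|\hat R_{\cdot l}\pm\tilde R_{\cdot i}\big|=O_P(n^{-1/2}).$$

## 4 Conclusion

Varimax can identify concepts without a model for the rest of the embedding. The worst-case effect of an independent remainder is captured by two numbers, its largest variance and its largest kurtosis, through thresholds that do not grow with the dimension.

**Limitations.** Our results concern global maximizers and do not give an algorithm for finding them. For $K<10$, outside the setting of Theorem 3, we obtain only the sufficient condition given by Theorem 1 with $K=10$. Corollary 2 holds in fixed dimension. We have not tested the assumptions on CLIP data.

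# Appendix

Appendix A lists notation and Appendix B reviews related work. Appendix C proves the lemmas on frames, from which Appendix D derives the results of Section 3.

## A Glossary

| Symbol | Meaning |
|---|---|
| $S,\ W$ | Concepts in $\mathbb R^r$ and remainder in $\mathbb R^p$ |
| $s_i,\ \kappa_i,\ A_i$ | Variance of $S_i$, kurtosis of $S_i$, variance of $S_i^2$ |
| $q,\ K$ | Bounds on directional variance and kurtosis of $W$ |
| $g_{ij},\ h_i$ | Pair gap and remainder gap |
| $\Sigma,\ \psi(x)$ | $\mathbb EWW^\top$ and $\operatorname{Var}((x\cdot W)^2)$ |
| $G,\ \nu_l,\ b_l$ | Gram matrix of a frame, $G_{ll}$, and $1-G_{ll}$ |
| $\Gamma[x,y]$ | The polarization $\Gamma(x,x,y,y)$ of a quartic form |

## B Extended Related Work

**Varimax and kurtosis contrasts.** The closest results are the identification theorems in [13, 17]. For whitened data, Varimax maximizes a sum of kurtoses, a classical type of contrast in independent component analysis [6, 11]. A sign condition on pairwise sums of excess kurtoses, which is what $g_{ij}>0$ becomes there, is familiar from local stability analysis [5]. For independent factors with a common variance and positive excess kurtosis, the population problem is $\ell_4$ maximization over $\mathcal O(k)$ [16]. Boumal [3] and Jin [8] showed that it has no spurious local maxima. For one concept, the curve in our Lemma 1 is traced by the same plane rotation that Jin uses. That proof evaluates a second derivative at a largest entry. Ours uses the two endpoints of the curve and averages over columns.

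**Models with dependence.** Assumption 1 is a partial form of the reflectional invariance of Mesters and Zwiernik [10], imposed on the concepts only. They and Ribot, Seigal and Zwiernik [12] identify the whole mixing matrix from restrictions on all coordinates, using estimators designed for those restrictions. Virta, Nordhausen and Oja [15] treat independent components beside a Gaussian remainder. Whether a contrast respects independent subspaces is a question going back to Cardoso [4], and Szabó, Póczos and Lőrincz [14] give sufficient conditions for the entropy contrast. If one optimizes a single direction, as in deflation [7], additivity of cumulants shows at once that an independent concept of strictly dominant positive excess kurtosis is optimal. That argument does not apply to a sum over all axes. Theorem 3(a) shows that the answer is in fact different for Varimax.

## C Technical Lemmas

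A *frame* means a tuple $v_1,\dots,v_k\in\mathbb R^p$ with $\sum_lv_lv_l^\top=I_p$. Frames are exactly the columns of the last $p$ rows of matrices in $\mathcal O(k)$. The Gram matrix $G=(v_l\cdot v_m)$ is an orthogonal projection of rank $p$. With $\nu_m=|v_m|^2$ and $b_m=1-\nu_m$, this gives

$$\sum_{l\ne m}G_{lm}^2=\nu_mb_m.\tag{5}$$

Call $m$ *fractional* if $0<\nu_m<1$. By (5), a frame with no fractional index is an orthonormal basis padded with zeros.

We identify a quartic form $\Gamma$ with its symmetric four-linear form and write $\Gamma[x,y]=\Gamma(x,x,y,y)$. A frame is *$\Gamma$-optimal* if it maximizes $\sum_l\Gamma(v_l)$ among frames of $k$ vectors. Optimal frames exist by compactness.

Let $\psi(x)=\operatorname{Var}((x\cdot W)^2)$. For $\Gamma(x)=\psi(x)+c|x|^4$, $X=x\cdot W$ and $Y=y\cdot W$, polarization gives

$$6\Gamma[x,y]=6\operatorname{Cov}(X^2,Y^2)+4\,\mathbb EX^2\,\mathbb EY^2-4(\mathbb EXY)^2+2c|x|^2|y|^2+4c(x\cdot y)^2.\tag{6}$$

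Since $\mathbb EX^2Y^2\ge(\mathbb EXY)^2$, for $c\ge0$ we obtain

$$6\Gamma[x,y]\ge2c|x|^2|y|^2-2\big(\mathbb EX^2\,\mathbb EY^2-(\mathbb EXY)^2\big).\tag{7}$$

For a fractional index $m$ we use the following notation, in which $l$ ranges over the indices other than $m$:

$$u=\frac{v_m}{|v_m|},\quad a=\sqrt{b_m},\quad\eta_l=-\frac{v_l\cdot u}{a},\quad y_l=v_l+a\eta_lu,\quad\omega=\sum_l\eta_l^4,\quad z=\sum_l\eta_l^3y_l.$$

Then $y_l\perp u$ and $\eta_l^2=G_{lm}^2/(\nu_mb_m)$. Splitting the frame identity along $u$ and $u^\perp$ gives

$$\sum_l\eta_l^2=1,\qquad\sum_l\eta_ly_l=0,\qquad\sum_ly_ly_l^\top=I-uu^\top.\tag{8}$$

**Lemma 1 (Endpoint inequality).** *Let $\Gamma$ be any quartic form and $m$ a fractional index of a $\Gamma$-optimal frame. For $\theta\in[-1,1]$ put $x_l=y_l-\frac{\theta+2a}{3}\eta_lu$. Then*

$$L(\theta):=\Gamma(u)\Big[3a^2+2a\theta-1+\omega\Big(1-\theta^2+\frac{(\theta-a)^2}{3}\Big)\Big]+6\sum_l\eta_l^2\,\Gamma[x_l,u]\le0.$$

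*The function $L$ is affine, with slope $2a(1+\omega)\Gamma(u)-4\Gamma(z,u,u,u)$. At $\theta=a$ we have $x_l=v_l$.*

*Proof.* For $\alpha\in[-1,1]$, replace $v_m$ by $\sqrt{1-\alpha^2}\,u$ and each other $v_l$ by $y_l-\alpha\eta_lu$. By (8) this is a frame, and $\alpha=a$ gives the original one. Its value is a polynomial $f(\alpha)=\sum_{j=0}^4f_j\alpha^j$ with

$$f_4=(1+\omega)\Gamma(u),\qquad f_3=-4\Gamma(z,u,u,u),\qquad f_2=-2\Gamma(u)+6\sum_l\eta_l^2\Gamma[y_l,u].$$

The maximum of $f$ on $[-1,1]$ is attained at the interior point $a$. So $f'(a)=0$, and for $\alpha\neq a$,

$$0\ge\frac{f(\alpha)-f(a)}{(\alpha-a)^2}=f_4(\alpha^2+2a\alpha+3a^2)+f_3(\alpha+2a)+f_2.$$

Combine the cases $\alpha=\pm1$ with weights $(1\pm\theta)/2$:

$$f_4(1+2a\theta+3a^2)+f_3(\theta+2a)+f_2\le0.$$

The left side is affine with the stated slope. It equals $L(\theta)$ because

$$6\sum_l\eta_l^2\Gamma[x_l,u]=6\sum_l\eta_l^2\Gamma[y_l,u]+f_3(\theta+2a)+\tfrac23(\theta+2a)^2\omega\,\Gamma(u).\qquad\square$$

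The next lemma controls the unknown dependence within $W$. For fractional $m$ define

$$t_m=\psi(u),\qquad C_m=\sum_{l\ne m}\eta_l^2\operatorname{Cov}\big((v_l\cdot W)^2,(u\cdot W)^2\big).$$

**Lemma 2 (Averaged covariance).** *Every frame satisfies $\sum_{m\ \mathrm{fractional}}\nu_m^2b_m(C_m+b_mt_m)\ge0$.*

*Proof.* The sum equals

$$\sum_{l,m}(\delta_{lm}-G_{lm})^2\operatorname{Cov}\big((v_l\cdot W)^2,(v_m\cdot W)^2\big),$$

because non-fractional $m$ contribute zero by (5). The entrywise square of the projection $I-G$ is positive semidefinite by the Schur product theorem. The sum is therefore the trace inner product of two positive semidefinite matrices. $\square$

**Lemma 3 (Optimal frames are bases).** *Let $W$, not necessarily centered, satisfy (1) with $K\ge10$. Put $\Gamma(x)=\psi(x)+(K-5)q^2|x|^4$. For every $k\ge p$, no $\Gamma$-optimal frame has a fractional index.*

*Proof.* Rescale so that $q=1$. Put $c=K-5\ge5$ and $\Sigma=\mathbb EWW^\top\preceq I$. Suppose that an optimal frame has fractional indices. For such an index $m$, abbreviate $b=b_m=a^2$, $\nu=\nu_m$, $t=t_m$, $C=C_m$, and put $\rho=u^\top\Sigma u\in[0,1]$. By (1),

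$$0\le t\le(c+4)\rho^2.\tag{9}$$

*Step 1: fractional vectors are long.* By (7), $\Gamma[x,u]\ge0$ for all $x$. So $L(1)\le0$ implies $(c+t)(3a^2+2a-1)\le0$. Hence $a\le1/3$, that is, $b\le1/9$.

*Step 2: an inequality for each fractional index.* Put $\sigma_l=v_l^\top\Sigma v_l\in[0,1]$. By (6), the inequality $L(a)\le0$ reads

$$(c+t)(5b-1)+(c+t)\nu\omega+6C+\sum_l\eta_l^2(2c\nu_l+4\rho\sigma_l)+J\le0,$$

where $J=\sum_l\eta_l^2\big[4c(v_l\cdot u)^2-4(v_l^\top\Sigma u)^2\big]$.

Write $\Sigma u=\rho u+e$ with $e\perp u$. Since $\Sigma^2\preceq\Sigma$, we have $|e|^2\le\rho(1-\rho)$. Also $(v_l^\top\Sigma u)^2\le2(v_l\cdot u)^2+2(y_l\cdot e)^2$. Using $c\ge2$, $\eta_l^2\le\sqrt\omega$ and (8), we get $J\ge-8\sqrt\omega\,\rho(1-\rho)$. Step 1 gives $(c+t)\nu\ge4$, so

$$(c+t)\nu\omega+J\ge4\omega-8\sqrt\omega\,\rho(1-\rho)\ge-4\rho^2(1-\rho)^2.$$

With $Q_m=(c+t)(5b-1)-6bt-4\rho^2(1-\rho)^2$, we conclude that

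$$6(C+bt)+Q_m+\sum_l\eta_l^2(2c\nu_l+4\rho\sigma_l)\le0.$$

*Step 3: averaging.* Multiply by $\nu_m^2b_m$ and sum over fractional $m$. Lemma 2 and the identity $\nu_m\rho=\sigma_m$ give

$$\sum_{m\ \mathrm{fractional}}\nu_m^2b_mQ_m+\sum_{(l,m):\,l\ne m}G_{lm}^2(2c\nu_l\nu_m+4\sigma_l\sigma_m)\le0.$$

Apply $xy\ge x+y-1$, valid on $[0,1]^2$, to both products in the second sum. By the symmetry of $G$ and (5),

$$\sum_{m\ \mathrm{fractional}}\nu_mb_mH_m\le0,\qquad H_m=\nu Q_m+2c(2\nu-1)+4(2\nu\rho-1).\tag{10}$$

*Step 4: every $H_m$ is positive.* Substituting $\nu=1-b$ and then using (9),

$$\begin{aligned}
H_m&=c(1+2b-5b^2)-t(1-b^2)+8(1-b)\rho-4-4\nu\rho^2(1-\rho)^2\\
&\ge\big[c(1-b^2)(1-\rho^2)-4(1-\rho)^2-4\rho^2(1-\rho)^2\big]+\big[c(2b-4b^2)-8b\rho+4b^2\rho^2\big].
\end{aligned}$$

Since $c(1-b^2)\ge4$, the first bracket is at least $8\rho(1-\rho)-4\rho^2(1-\rho)^2\ge0$. The second bracket increases in $c$ and decreases in $\rho$. It is therefore at least its value at $c=5$, $\rho=1$, which is $2b(1-8b)$. This is positive by Step 1, contradicting (10). $\square$

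For small $K$ we use the Bernstein–Szegő inequality [2, Section 5.1]: a real trigonometric polynomial $f$ of degree at most $d$ with $|f|\le M$ satisfies $(f')^2+d^2f^2\le d^2M^2$. Suppose that $0\le\psi\le\Phi$ on the unit sphere and that $u$ is a unit vector. Apply the inequality with $d=4$ to $\psi-\Phi/2$ along a great circle through $u$. This gives

$$|\psi(z,u,u,u)|\le|z|\sqrt{\psi(u)\big(\Phi-\psi(u)\big)}\qquad\text{for }z\perp u.\tag{11}$$

**Lemma 4 (One spare vector).** *Let $k=p+1$, $\mathbb EWW^\top=I$, and $\mathbb E(x\cdot W)^4\le\kappa|x|^4$ for all $x$. Put $\Gamma(x)=\psi(x)+(\kappa-5)|x|^4$. Assume that either*

*(a) $\kappa>5$, or*

*(b) $\kappa>3$ and $\mathbb E(x\cdot W)^4\ge3|x|^4$ for all $x$.*

*Then no $\Gamma$-optimal frame has a fractional index.*

*Proof.* Here $G=I-ww^\top$ for a unit vector $w$. Suppose that an optimal frame has a fractional index $m$. Then $a=|w_m|$, and $w_l=\pm\sqrt{1-a^2}\,\eta_l$ with one sign for all $l\ne m$. It follows that $y_l\cdot y_j=\delta_{lj}-\eta_l\eta_j$, and so

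$$\sum_l\eta_l^2|y_l|^2=1-\omega,\qquad\sum_l\eta_l^2|v_l|^2=1-\omega+a^2\omega,\qquad|z|^2=\sum_l\eta_l^6-\omega^2.\tag{12}$$

We have $\sum_l\eta_l^6\le\omega^{3/2}$, and $4\omega^{3/2}\le1+3\omega^2$ by the AM–GM inequality. Hence

$$4|z|^2\le1-\omega^2.\tag{13}$$

*Part (a).* Put $c=\kappa-5>0$, $t=t_m$, $C=C_m$ and $d=c+4-t\ge0$. Equations (6) and (12) give

$$L(a)=6(C+a^2t)+(1-\omega)d+a^2(1+\omega)(5c-t).\tag{14}$$

We show that $C+a^2t<0$ for every fractional $m$, which contradicts Lemma 2.

If $a\le1/2$, we may take $\theta=2a$. The slope in Lemma 1 and $z\perp u$ give

$$0\ge L(2a)=6(C+a^2t)+7ca^2(1+\omega)+\big[(1-\omega)d+a^2(1+\omega)t-4a\,\psi(z,u,u,u)\big].$$

By AM–GM, (13), and (11) with $\Phi=c+4$,

$$(1-\omega)d+a^2(1+\omega)t\ge2a\sqrt{(1-\omega^2)td}\ge4a|z|\sqrt{td}\ge4a|\psi(z,u,u,u)|.$$

The bracket is thus nonnegative, and $C+a^2t<0$.

If $a>1/2$, take $\theta=1$. By (7), $6\Gamma[x_l,u]\ge-2|y_l|^2$. So $L(1)\le0$ and (12) give

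$$t(3a^2+2a-1)\le2(1-\omega).$$

For $a>1/2$ we have $1+a^2\le2(3a^2+2a-1)$, and hence $t(1+a^2)\le4(1-\omega)$. Therefore

$$(1-\omega)d-a^2(1+\omega)t\ge4(1-\omega)-t\big[1+a^2-\omega(1-a^2)\big]\ge0.$$

Now (14) and $L(a)\le0$ give $6(C+a^2t)\le-5ca^2(1+\omega)<0$.

*Part (b).* Write $\Gamma(x)=T(x)+\gamma|x|^4$, where $T(x)=\psi(x)-2|x|^4\ge0$ and $\gamma=\kappa-3>0$. Put $\tau=T(u)\in[0,\gamma]$. By (12),

$$0\ge L(a)=(\gamma-\tau)(1-\omega)+a^2\big[5\gamma(1+\omega)+\tau(5-\omega)\big]+6\sum_l\eta_l^2T[v_l,u].$$

Thus $2a^2\tau+6\sum_l\eta_l^2T[v_l,u]<0$. Multiply by $\nu_m^2b_m$ and sum over fractional $m$. Every other index has $w_mv_m=0$, so

$$2\sum_mw_m^4T(v_m)+6\sum_{(l,m):\,l\ne m}w_l^2w_m^2T[v_l,v_m]<0.$$

The left side equals $2\,\mathbb E\,T(\sum_l\varepsilon_lw_lv_l)$ for independent uniform signs $\varepsilon_l$. This contradicts $T\ge0$. $\square$

The last lemma is used for the converses.

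**Lemma 5 (Bases of the zero-sum hyperplane).** *Uniformly over orthonormal bases $u_1,\dots,u_{N-1}$ of $\mathbf 1^\perp\subset\mathbb R^N$, we have $\sum_l\|u_l\|_4^4\le N-5+o(1)$ as $N\to\infty$.*

*Proof.* Put $d_l=1-\|u_l\|_4^4\ge0$. We need $\sum_ld_l\ge4-o(1)$, so we may assume $\sum_ld_l\le4$. Let $\epsilon=N^{-1/2}<1/2$ and $\mathcal I=\{l:d_l\le\epsilon\}$. Then $|\mathcal I|\ge N-1-4\sqrt N$.

For $l\in\mathcal I$, choose the sign of $u_l$ so that $x_l=\|u_l\|_\infty$ is one of its entries, in position $j(l)$. We have $x_l^2\ge\|u_l\|_4^4\ge1-\epsilon>1/2$. By Bessel's inequality the positions $j(l)$ are distinct.

The matrix with columns $e_{j(l)}-\mathbf 1/N$, $l\in\mathcal I$, has Gram matrix $I-\mathbf 1\mathbf 1^\top/N$. Its singular values are all $1$, except for one equal to $\sqrt{1-|\mathcal I|/N}$. Duality of the nuclear and operator norms gives

$$\sum_{l\in\mathcal I}x_l=\sum_{l\in\mathcal I}u_l\cdot(e_{j(l)}-\mathbf 1/N)\le|\mathcal I|-1+\sqrt{1-|\mathcal I|/N}.$$

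So $\sum_{l\in\mathcal I}(1-x_l)\ge1-o(1)$. Finally, for $l\in\mathcal I$,

$$d_l\ge1-x_l^4-(1-x_l^2)^2=2x_l^2(1+x_l)(1-x_l)\ge4(1-\epsilon)^2(1-x_l).$$

Summing over $\mathcal I$ proves the claim. $\square$

## D Deferred Proofs

### D.1 Proof of Theorem 1

For $x=(x_1,\dots,x_r,v)\in\mathbb R^k$, Assumption 1 gives

$$\operatorname{Var}\big((x\cdot Z)^2\big)=\sum_iA_ix_i^4+\sum_{i<j}(A_i+A_j-g_{ij})x_i^2x_j^2+\sum_ix_i^2B_i(v)+\psi(v),\tag{15}$$

where $i,j\le r$. On the unit sphere, $x_i^4=x_i^2(1-\sum_{j\ne i}x_j^2-|v|^2)$. Substitute this and sum over the columns of $O$:

$$F(O)=\sum_iA_i-\sum_{i<j}g_{ij}\sum_lO_{il}^2O_{jl}^2-\sum_{i,l}O_{il}^2\big(A_i|v_l|^2-B_i(v_l)\big)+\sum_l\psi(v_l).\tag{16}$$

In particular $F^\star=\sum_iA_i+\Psi$, where $\Psi$ is the maximum of $\sum_l\psi(u_l)$ over orthonormal bases of $\mathbb R^p$.

Let $c=(K-5)q^2$. By Lemma 3,

$$\sum_l\big(\psi(v_l)+c|v_l|^4\big)\le\Psi+cp,$$

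with strict inequality if there is a fractional index. Moreover,

$$p-\sum_l|v_l|^4=\sum_l(1-|v_l|^2)|v_l|^2=\sum_{i,l}O_{il}^2|v_l|^2.$$

Insert these into (16) and use $A_i|v|^2-B_i(v)\ge h_i|v|^2$. This proves (3), with strict inequality if there is a fractional index.

Now assume the gap conditions and let $O$ maximize $F$. The left side of (3) is at most zero, and each term on the right is nonnegative. So there is no fractional index, and $O_{il}O_{jl}=0$ for all $i<j\le r$ and all $l$. Each column thus lies in the remainder subspace or equals $\pm e_i$ for some $i\le r$. Hence $O$ recovers the concepts. $\square$

### D.2 Proofs of Theorem 2 and Corollary 1

If $S$ is sign balanced and $W$ is centered and independent of $S$, then $(S,W)$ satisfies Assumption 1. Also $h_i\ge A_i-4s_iq$. The second condition in (4) is equivalent to $A_i-4s_iq\ge(K-5)q^2$. Sufficiency therefore follows from Theorem 1.

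For necessity it is enough to find a non-recovering $O$ with $F(O)\ge F^\star$, since then some maximizer is non-recovering.

Suppose that $g_{ij}\le0$. Start from a recovering matrix of value $F^\star$ and rotate its columns $\pm e_i,\pm e_j$ by $45^\circ$. By (16), the new value is $F^\star-g_{ij}/2\ge F^\star$. Together with (16) for $p=0$, this also proves Corollary 1.

Suppose instead that $h:=A_i-4s_iq<(K-5)q^2$ for some $i$. The following construction needs only $K\ge3$. Let $\xi\in\mathbb R^N$ be independent of $S$, with i.i.d. entries equal to $\pm\sqrt K$ with probability $1/(2K)$ each and to $0$ otherwise. Let $W$ be the projection of $\sqrt q\,\xi$ onto $\mathbf 1^\perp\cong\mathbb R^{N-1}$. Then $\operatorname{Cov}W=qI$, every direction has kurtosis in $[3,K]$, and

$$\psi(v)=q^2\big(2|v|^4+(K-3)\|v\|_4^4\big)\qquad\text{for }v\in\mathbf 1^\perp.$$

Lemma 5 gives

$$F^\star\le\sum_jA_j+q^2\big[2(N-1)+(K-3)(N-5)\big]+o(1).$$

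Let $O$ keep the axes of the other concepts. For its remaining columns take the orthonormal vectors $(N^{-1/2}e_i,\ e_l-\mathbf 1/N)$, $l=1,\dots,N$. By (16),

$$F(O)=\sum_jA_j-h+q^2\big[2(N-2)+(K-3)(N-4)\big]+o(1).$$

Thus $F(O)-F^\star\ge(K-5)q^2-h-o(1)$, which is positive for large $N$. $\square$

### D.3 Proof of Theorem 3

*Sufficiency.* Order the concepts so that $\kappa_1\ge\dots\ge\kappa_r$. Regard $W'=(S_2,\dots,S_r,W)$ as the remainder for the single concept $S_1$. It has identity covariance. Its fourth cumulant in a unit direction $(x_2,\dots,x_r,v)$ is

$$\sum_{i\ge2}(\kappa_i-3)x_i^4+\mathbb E(v\cdot W)^4-3|v|^4\le\kappa_1-3,$$

and in part (b) this cumulant is nonnegative. So $W'$ satisfies the corresponding part of Lemma 4 with $\kappa=\kappa_1$.

For this split of $Z$, we have $A_1|v|^2-B_1(v)=(\kappa_1-5)|v|^2$. Identity (16) becomes

$$F(O)=A_1-(\kappa_1-5)(k-1)+\sum_l\Gamma(v_l),$$

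where $\Gamma$ is the form in Lemma 4 for $W'$. A maximizer of $F$ therefore gives a $\Gamma$-optimal frame, which has no fractional index. Hence the first row of $O$ is a signed coordinate vector. Deleting that row and its column leaves a maximizer of the criterion for $W'$. Induction on $r$ finishes the argument.

*Necessity.* In part (a), suppose that $\kappa_i\le5$ and let $W$ be a single uniform sign. Rotating the axes of $S_i$ and $W$ by $45^\circ$ gives the value $F^\star+(5-\kappa_i)/2\ge F^\star$, by (16). In part (b), suppose that $\kappa_i\le3$ and let $W$ be a standard Gaussian variable. The same rotation gives $F^\star+(3-\kappa_i)/2\ge F^\star$. In every remaining case of failure, $3<\kappa_i<K$ for some $i$, and the construction in Section D.2 applies with $q=1$. $\square$

### D.4 Proof of Corollary 2

The sample criterion is $\hat F(O)=\sum_l\hat\varphi(o_l)$ with $O=\tilde R^\top R$. Here $\hat\varphi(x)$ is the variance of $(x\cdot Z)^2$ under the centered empirical law. Its coefficients are polynomials in sample moments of order at most four, so they differ from those of (15) by $O_P(n^{-1/2})$.

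Write $\hat\varphi=\hat\varphi_0+\hat\varphi_1$, where $\hat\varphi_1$ collects the monomials containing an odd power of some $x_i$ with $i\le r$. Split $\hat F=\hat F_0+\hat F_1$ in the same way, and put

$$D(O)=\sum_{i\le r}\sum_lO_{il}^2(1-O_{il}^2)=2\sum_{i<j\le r}\sum_lO_{il}^2O_{jl}^2+\sum_{i\le r}\sum_lO_{il}^2|v_l|^2.$$

The form $\hat\varphi_0$ has the shape (15). Its gaps converge in probability to $g_{ij}$ and $h_i$, and its last term is the form $\psi$ of the centered empirical law of $W$.

Choose $K'>K$ and $q'>q$ with $h_i>(K'-5)q'^2$ for all $i$. The centered observations of $W$ lie in the range of $\Sigma$ almost surely. On the unit sphere of that range, the second moment is bounded below and the empirical second and fourth moments converge uniformly. So, with probability tending to one, the empirical law satisfies (1) with $(K',q')$.

The proof of (3) used only the shape (15) and Lemma 3. Hence there is a constant $\Delta>0$ such that, with probability tending to one,

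$$\hat F_0(O)\le\hat F_0^\star-\Delta D(O)\qquad\text{for all }O,$$

where $\hat F_0^\star$ is the maximum of $\hat F_0$ over recovering matrices.

On the unit sphere, each monomial of $\hat\varphi_1$ is bounded in absolute value by $|x_i|\sqrt{1-x_i^2}$ for some $i\le r$. By Cauchy–Schwarz, $|\hat F_1(O)|\le\epsilon_n\sqrt{D(O)}$ for all $O$, with $\epsilon_n=O_P(n^{-1/2})$. In particular $\hat F_1$ vanishes on recovering matrices. The maximizer $\hat O=\tilde R^\top\hat R$ therefore satisfies

$$\hat F_0^\star\le\hat F(\hat O)\le\hat F_0^\star-\Delta D(\hat O)+\epsilon_n\sqrt{D(\hat O)},$$

so $D(\hat O)=O_P(1/n)$. Finally, for each $i\le r$,

$$\min_{l,\pm}|\hat o_l\pm e_i|^2=2\big(1-\max_l|\hat O_{il}|\big)\le2\Big(1-\sum_l\hat O_{il}^4\Big)\le2D(\hat O).$$

Multiplication by $\tilde R$ preserves these distances. $\square$
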